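\documentclass[10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sample covariance matrices of linear processes]{A direct proof of the limit law for sample covariance matrices of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

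\begin{document}

\begin{abstract}
Let the rows of a $p\times n$ matrix $\X$ be linear processes with a common filter and a bounded spectral density, driven by independent standardized innovations with uniformly bounded fourth moments. We give a short proof that, as $n/p\to y\in(0,\infty)$, the empirical spectral distribution of $p^{-1}\X\X^T$ converges almost surely to a compactly supported law, whose Stieltjes transform is the unique solution of an equation involving only $y$ and the spectral density. This contains the theorem of Pfaffel and Schlemm. The limiting equation is obtained by testing one resolvent identity, at a negative real point, against two Toeplitz matrices. The proof uses no earlier limit theorem for random matrices, no truncation, no comparison with Gaussian matrices, and not Szeg\H{o}'s theorem.
\end{abstract}

\maketitle

\section{Introduction and main result}

Suppose that $p$ variables are recorded at $n$ consecutive times and stored in a $p\times n$ matrix $\X=(X_{i,t})$. When the two dimensions are comparable, that is, when $p=p_n$ and
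\begin{equation}\label{npy}
\lim_{n\to\infty}\frac np=y\in(0,\infty),
\end{equation}
the eigenvalues $\lambda_1,\ldots,\lambda_p$ of the sample covariance matrix $p^{-1}\X\X^T$ are naturally studied through their empirical spectral distribution $F_n=p^{-1}\sum_{i}\delta_{\lambda_i}$. For i.i.d.\ standardized entries, the limit of $F_n$ was found by Marchenko and Pastur \cite{MP}. For dependent entries, the limit is usually described by its Stieltjes transform. The transform of a finite measure $G$ on $[0,\infty)$ is the holomorphic function
\[
m_G(z)=\int\frac{G(\dd\lambda)}{\lambda-z},\qquad z\in\C\setminus[0,\infty).
\]
It determines $G$, since at continuity points $\alpha<\beta$ of $G$ one has the inversion formula \cite[Theorem B.8]{BS}
\begin{equation}\label{inversion}
G([\alpha,\beta])=\lim_{\epsilon\downarrow0}\frac1\pi\int_\alpha^\beta\Im m_G(x+\ii\epsilon)\,\dd x.
\end{equation}

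This paper concerns the model of Pfaffel and Schlemm \cite{PS}, in which
\[
X_{i,t}=\sum_{j=0}^\infty c_jZ_{i,t-j},\qquad c_j\in\R,\qquad \sum_{j=0}^\infty c_j^2<\infty.
\]
The real random variables $Z_{i,t}$, $i\geq1$, $t\in\Z$, are independent, not necessarily identically distributed, and satisfy
\begin{equation}\label{Z}
\EE Z_{i,t}=0,\qquad \EE Z_{i,t}^2=1,\qquad \sigma_4:=\sup_{i,t}\EE Z_{i,t}^4<\infty.
\end{equation}
All rows have the autocovariance function $\gamma(h)=\sum_jc_jc_{j+|h|}$. These numbers are the Fourier coefficients of the spectral density
\[
f(\omega)=\Big|\sum_{j=0}^\infty c_j\ee^{-\ii j\omega}\Big|^2,\qquad\omega\in[0,2\pi].
\]

The proof in \cite{PS} truncates the filter, applies a limit theorem of Pan \cite{Pan} and Szeg\H{o}'s theorem on Toeplitz matrices \cite{GS}, and then removes the truncation. Uniqueness and bounded support are taken from \cite{BS}. The shortest earlier argument known to us is that of Yao \cite{Yao}. It treats rows that are independent copies of one process, and it quotes both Szeg\H{o}'s theorem and the general limit theorem of Bai and Zhou \cite{BZ}, which carries the random matrix part of the work. Yaskov \cite{Ya1} and Merlev\`ede and Peligrad \cite{MePe} cover much wider classes of rows by comparison with a Gaussian matrix, whose limit must then be identified separately. Yaskov \cite{Ya2} also gave a short direct proof of the Marchenko--Pastur theorem, but it concerns isotropic vectors.

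Our aim is a proof that needs none of these limit theorems. The main step is a single approximate identity, linear in a test matrix $B$, for the resolvent at a negative real point. Taking $B=I$ relates a scalar parameter $\mu_n$ to the Stieltjes transform of $F_n$. Taking for $B$ the Toeplitz matrix with symbol $1/(1+\mu_nf)$ gives the limiting equation directly in terms of $f$, so the eigenvalues of the autocovariance matrix never appear. On the negative axis all denominators are at least one and the equation is monotone, which makes its stability immediate. Finally, one algebraic identity gives both uniqueness in the upper half-plane and the bounded support.

The ingredients have precedents. The leave-one-out computation goes back to \cite{SB,Si,BZ}, and the case $B=I$ is essentially the argument of \cite{Ya2}. Louart and Couillet \cite{LC} work on the negative axis with essentially the same scalar parameter, for concentrated random vectors. The Parseval estimate \eqref{parseval} is familiar from proofs of Szeg\H{o}'s theorem, and the frequency domain is used for related models in \cite{LAP}. The Cauchy--Schwarz argument for uniqueness is classical \cite{SB,Si}, as is the idea of reading the support off the equation \cite{MP,SC}. Our contribution is the way these are combined. Apart from textbook analysis and probability, we use only \eqref{inversion} and the bounded differences inequality.

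We write $\C^+$ for the open upper half-plane, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For scalar- or matrix-valued functions of $\omega$ we put
\[
\av{\phi}=\frac1{2\pi}\int_0^{2\pi}\phi(\omega)\,\dd\omega.
\]
The following is the main theorem of \cite{PS}, with the limits of integration made explicit.

\begin{theorem}\label{main}
Let \eqref{npy} hold, let $f$ be continuously differentiable, and suppose that
\begin{enumerate}[i)]
\item the innovations satisfy \eqref{Z},
\item $|c_j|\leq C(j+1)^{-1-\delta}$ for some $C,\delta>0$ and all $j$,
\item almost every level set of $f$ is finite, and
\item $f'\neq0$ almost everywhere.
\end{enumerate}
Then, almost surely, $F_n$ converges weakly to a non-random probability measure $\hat F$ with bounded support. With $\lambda_-=\min f$ and $\lambda_+=\max f$, its Stieltjes transform is the only map $m:\C^+\to\C^+$ such that
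\begin{equation}\label{eq-density}
\frac1{m(z)}=-z+\frac y{2\pi}\int_{\lambda_-}^{\lambda_+}\frac{\lambda}{1+\lambda m(z)}\sum_{\omega\in[0,2\pi]:f(\omega)=\lambda}\frac1{|f'(\omega)|}\,\dd\lambda.
\end{equation}
\end{theorem}

The smoothness of $f$ serves only to put the equation into this form. We prove the following statement, from which Theorem \ref{main} follows by a change of variables.

\begin{theorem}\label{bounded}
Let \eqref{npy} and \eqref{Z} hold, and suppose that $f\leq M$ for some $M\in(0,\infty)$. Then, almost surely, $F_n$ converges weakly to a non-random probability measure $\hat F$ supported in $[0,M(1+\sqrt y)^2]$. For each $z\in\C^+$, the value $m_{\hat F}(z)$ is the only $m\in\C^+$ such that
\begin{equation}\label{eq}
\frac1m=-z+y\av{\frac f{1+fm}}.
\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{PS} also includes a Lindeberg condition. It follows from \eqref{Z}, because $\EE Z_{i,t}^2\mathbf 1_{\{Z_{i,t}^2\geq\epsilon n\}}\leq\sigma_4/(\epsilon n)$. Condition iii) is not used below.
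\end{remark}

\begin{remark}
In \cite{PS} the numbers $\lambda_\pm$ are called positive. This is so when $f$ has no zero. Otherwise, as for $X_t=Z_t+Z_{t-1}$, the word has to be read as non-negative. Indeed, in that case every set $\{0<f<\epsilon\}$ has positive measure, and $\lambda/(1+\lambda m)$ has negative imaginary part for $\lambda>0$ and $m\in\C^+$. A positive lower limit would therefore change the right-hand side of \eqref{eq-density}.
\end{remark}

\begin{remark}
When $f$ is a step function, \eqref{eq} is the equation of \cite[Theorem 1.2]{PS}, so that result is covered as well. We claim no novelty for the form \eqref{eq} of the equation, which appears in \cite{Yao,MePe} up to normalization.
\end{remark}

Section \ref{proofs} contains the proofs, and Section \ref{examples} applies the result to two standard classes of processes.

\section{Proofs}\label{proofs}

We work under the assumptions of Theorem \ref{bounded} and begin with the negative real axis. Fix $s>0$. Implied constants may depend on $s$, $M$, $\sigma_4$ and the sequence $(p_n)$, but not on $n$ or on the row index $i$.

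The vectors $v_i=p^{-1/2}(X_{i,1},\ldots,X_{i,n})^T$ are independent, and $\EE v_iv_i^T=p^{-1}\Gamma$ with $\Gamma=(\gamma(t-u))_{t,u=1}^n$. Define
\[
S=\sum_{i=1}^pv_iv_i^T,\qquad R=(S+sI)^{-1},\qquad a=\frac1p\,\EE\tr R\Gamma\geq0,\qquad \mu_n=\frac1{s(1+a)}.
\]
Since $S=p^{-1}\X^T\X$ has the same non-zero eigenvalues as $p^{-1}\X\X^T$,
\begin{equation}\label{companion}
n-s\tr R=\sum_{i=1}^p\frac{\lambda_i}{\lambda_i+s}=p\big(1-s\,m_{F_n}(-s)\big).
\end{equation}

Let $w(\omega)=(\ee^{\ii\omega},\ldots,\ee^{\ii n\omega})^T$. The Toeplitz matrix with symbol $\phi$ is $T(\phi)=\av{\phi\,ww^*}$. Thus $T(1)=I$, $T(f)=\Gamma$ and $\tr T(\phi)=n\av\phi$. As $ww^*$ is positive semidefinite, $0\leq\phi\leq K$ implies $0\leq T(\phi)\leq KI$. In particular, $\|\Gamma\|\leq M$.

\begin{theorem}\label{negative}
Under the assumptions of Theorem \ref{bounded}, for every $s>0$ the equation
\begin{equation}\label{eq-real}
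\psi(\mu):=s\mu+y\av{\frac{f\mu}{1+f\mu}}=1
\end{equation}
has exactly one solution $\mu(s)>0$, and $m_{F_n}(-s)\to\mu(s)$ almost surely.
\end{theorem}

\begin{proof}
The function $\psi$ is continuous on $[0,\infty)$, vanishes at zero, and increases with slope at least $s$. Hence $\mu(s)$ exists and is unique, and it follows that $\mu_n\to\mu(s)$ as soon as $\psi(\mu_n)\to1$. Lemma \ref{identity} below shows that
\begin{equation}\label{key}
\tr B=s\,\EE\tr\big[R(I+\mu_n\Gamma)B\big]+O(\sqrt n)
\end{equation}
uniformly over non-random $B$ with $\|B\|\leq1$. We use this twice.

First take $B=I$. Since $s\mu_n\EE\tr R\Gamma=ps\mu_na=p(1-s\mu_n)$, we get
\begin{equation}\label{first}
n-s\,\EE\tr R=p(1-s\mu_n)+O(\sqrt n).
\end{equation}

Next take $B=T\big(1/(1+\mu_nf)\big)$. The vector $w$ is nearly an eigenvector of $\Gamma$. Indeed, the $t$th entry of $r=fw-\Gamma w$ has the Fourier series $\sum_{u\notin\{1,\ldots,n\}}\gamma(t-u)\ee^{\ii u\omega}$, so Parseval's identity gives
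\begin{equation}\label{parseval}
\av{|r|^2}=\sum_{h\in\Z}\min(|h|,n)\,\gamma(h)^2=o(n).
\end{equation}
The last step is dominated convergence, as $\sum_h\gamma(h)^2=\av{f^2}<\infty$. From $(I+\mu_n\Gamma)w=(1+\mu_nf)w-\mu_nr$ we obtain
\[
\tr\big[R(I+\mu_n\Gamma)B\big]=\tr R-\mu_n\av{\frac{w^*Rr}{1+\mu_nf}}.
\]
Both $\mu_n$ and $\|R\|$ are at most $1/s$, so the last term has modulus at most $s^{-2}\sqrt n\av{|r|}=o(n)$. Thus \eqref{key} becomes
\begin{equation}\label{second}
n\av{\frac1{1+\mu_nf}}=s\,\EE\tr R+o(n).
\end{equation}

Eliminating $\EE\tr R$ from \eqref{first} and \eqref{second} and dividing by $p$ gives $\psi(\mu_n)\to1$, so $\mu_n\to\mu(s)$. By \eqref{companion} and \eqref{first}, $\EE m_{F_n}(-s)$ has the same limit. Finally, $m_{F_n}(-s)-\EE m_{F_n}(-s)=p^{-1}(\tr R-\EE\tr R)$ tends to zero almost surely by Lemma \ref{concentration}.
\end{proof}

To prove the two lemmas just used, we leave out one row. Put $R_i=(S-v_iv_i^T+sI)^{-1}$, which is independent of $v_i$, and $q_i=v_i^TR_iv_i$. The difference $R_i-R=Rv_iv_i^TR_i$ has rank at most one. Its norm is at most $1/s$, because both $R_i$ and $R$ lie between $0$ and $s^{-1}I$. Consequently, for every matrix $A$,
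\begin{equation}\label{rankone}
R_iv_i=(1+q_i)Rv_i,\qquad |\tr A(R_i-R)|\leq\|A\|/s.
\end{equation}

\begin{lemma}\label{concentration}
We have $\EE|v_i|^4=O(1)$ and $\EE(q_i-a)^2=O(1/n)$. Moreover, $p^{-1}(\tr R-\EE\tr R)\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $A$ be non-random, real and symmetric, with $\|A\|\leq1$. Write $\sqrt p\,v_i=\sum_{k\in\Z}Z_{i,k}b_k$, where $b_k=(c_{t-k})_{t=1}^n$ and $c_j=0$ for $j<0$. Then $\sum_kb_kb_k^T=\Gamma$, so the numbers $\alpha_{kl}=b_k^TAb_l$ satisfy $\sum_{k,l}\alpha_{kl}^2=\tr A\Gamma A\Gamma\leq nM^2$. We have
\[
p\,v_i^TAv_i-\tr A\Gamma=\sum_k\alpha_{kk}(Z_{i,k}^2-1)+2\sum_{k<l}\alpha_{kl}Z_{i,k}Z_{i,l},
\]
and the summands on the right are orthogonal in $L^2$. (The identity is clear for finite sums. In the limit, its left side converges in $L^1$ and its right side in $L^2$.) Therefore
\begin{equation}\label{quadratic}
\EE\big(v_i^TAv_i-p^{-1}\tr A\Gamma\big)^2\leq2\sigma_4M^2n/p^2=O(1/n).
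\end{equation}
The case $A=I$ gives $\EE|v_i|^4=O(1)$.

The bounded differences inequality \cite{McD} states the following. If $Y$ is a function of $p$ independent random vectors, and changing any one of them changes $Y$ by at most $b$, then $\PP(|Y-\EE Y|\geq u)\leq2\exp(-2u^2/(pb^2))$ for $u>0$. By \eqref{rankone} it applies to $Y=p^{-1}\tr AR$ with $b=2/(sp)$, so
\[
\PP\big(p^{-1}|\tr AR-\EE\tr AR|\geq u\big)\leq2\exp(-ps^2u^2/2).
\]
With $A=I$, the Borel--Cantelli lemma gives the almost sure statement. With $A=\Gamma/M$, integrating the tail shows that $p^{-1}\tr R\Gamma$ has variance $O(1/n)$. It remains to write
\[
q_i-a=\big(q_i-p^{-1}\tr R_i\Gamma\big)+p^{-1}\tr(R_i-R)\Gamma+\big(p^{-1}\tr R\Gamma-a\big).
\]
Each term has second moment $O(1/n)$: the first by \eqref{quadratic} with $A=sR_i$, conditionally on the other rows, the second by \eqref{rankone}, and the third as just shown.
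\end{proof}

\begin{lemma}\label{identity}
Relation \eqref{key} holds uniformly over all non-random $B\in\C^{n\times n}$ with $\|B\|\leq1$.
\end{lemma}

\begin{proof}
By \eqref{rankone},
\[
(1+a)\,v_i^TBRv_i=v_i^TBR_iv_i+(a-q_i)\,v_i^TBRv_i.
\]
By independence and \eqref{rankone}, the first term on the right has mean $p^{-1}\EE\tr BR_i\Gamma=p^{-1}\EE\tr BR\Gamma+O(1/n)$. The second has modulus at most $s^{-1}|q_i-a|\,|v_i|^2$, so its mean is $O(n^{-1/2})$ by Lemma \ref{concentration} and the Cauchy--Schwarz inequality. Summing over $i$ and using $RS=I-sR$, we find
\[
(1+a)\big(\tr B-s\,\EE\tr BR\big)=\EE\tr BR\Gamma+O(\sqrt n).
\]
Multiplication by $s\mu_n=1/(1+a)\leq1$ gives \eqref{key}.
\end{proof}

The last lemma is deterministic. It accounts for both the uniqueness and the bounded support.

\begin{lemma}\label{equation}
For each $z\in\C^+$, equation \eqref{eq} has at most one solution $m\in\C^+$. For every $\rho>M(1+\sqrt y)^2$ there is a constant $K_\rho$ such that this solution satisfies $\Im m\leq K_\rho\Im z$ whenever $|z|\geq\rho$.
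\end{lemma}

\begin{proof}
Let $(z,m)$ and $(z',m')$ satisfy \eqref{eq}, with $m$ and $m'$ non-real. Put $\eta=fm/(1+fm)$ and $\eta'=fm'/(1+fm')$. Subtracting the two equations and multiplying by $mm'$ gives
\begin{equation}\label{twopoint}
(m-m')\big(1-y\av{\eta\eta'}\big)=(z-z')\,mm'.
\end{equation}
For $z,m\in\C^+$, the choice $(z',m')=(\bar z,\bar m)$ yields
\begin{equation}\label{imaginary}
\big(1-y\av{|\eta|^2}\big)\Im m=|m|^2\,\Im z,\qquad\text{and hence}\qquad y\av{|\eta|^2}<1.
\end{equation}
If $m,m'\in\C^+$ are solutions for the same $z$, then $y|\av{\eta\eta'}|<1$ by the Cauchy--Schwarz inequality, and \eqref{twopoint} forces $m=m'$.

By \eqref{eq} and \eqref{imaginary}, $|1+zm|=y|\av\eta|\leq\sqrt y$. For $|z|\geq\rho$ we thus have $|m|\leq(1+\sqrt y)/\rho$, and so
\[
|fm|\leq\theta:=\frac{M(1+\sqrt y)}\rho<\frac1{1+\sqrt y},\qquad|\eta|\leq\frac\theta{1-\theta}<\frac1{\sqrt y}.
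\]
Hence $|m|$ is bounded above, and $1-y\av{|\eta|^2}$ below, by positive constants that do not depend on $z$. The claim follows from \eqref{imaginary}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{bounded}]
We start with Theorem \ref{bounded}. With probability one, the convergence in Theorem \ref{negative} holds for all rational $s>0$. Fix such an outcome. By Helly's theorem, every subsequence of $(F_n)$ has a vague limit point $G$ on $[0,\infty)$. Since $1/(\lambda+s)$ vanishes at infinity, $m_G(-s)=\mu(s)$ for rational $s>0$. By the identity theorem and \eqref{inversion}, these values determine $G$. So $G=\hat F$ depends on neither the subsequence nor the outcome. By \eqref{eq-real}, $0\leq1-s\mu(s)\leq yM\mu(s)\leq yM/s$. The total mass of $\hat F$ is therefore $\lim_{s\to\infty}s\mu(s)=1$, and $F_n\to\hat F$ weakly.

The function $m_{\hat F}$ is positive on the negative axis and non-real off the real axis. It therefore maps $\C\setminus[0,\infty)$ into $\C\setminus(-\infty,0]$, where $m\mapsto1/m-y\av{f/(1+fm)}$ is holomorphic. By \eqref{eq-real}, $m_{\hat F}(z)$ satisfies \eqref{eq} at all negative rational $z$, and hence on all of $\C\setminus[0,\infty)$ by the identity theorem. Lemma \ref{equation} gives uniqueness. Together with \eqref{inversion}, it also shows that $\hat F$ has no mass above $M(1+\sqrt y)^2$. This proves Theorem \ref{bounded}.

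Under the assumptions of Theorem \ref{main}, $f$ is continuous, so Theorem \ref{bounded} applies with $M=\lambda_+$. The closed set $N=\{f'=0\}\cup\{0,2\pi\}$ is null by iv), and $f(N)$ is null because $f$ is Lipschitz. The complement of $N$ is a countable disjoint union of open intervals on which $f'$ has constant sign. Substituting $\lambda=f(\omega)$ on each of them and summing gives, for Borel $\phi\geq0$,
\[
\av{\phi(f)}=\frac1{2\pi}\int_{\lambda_-}^{\lambda_+}\phi(\lambda)\sum_{\omega\in[0,2\pi]:f(\omega)=\lambda}\frac1{|f'(\omega)|}\,\dd\lambda.
\]
By linearity this extends to bounded complex $\phi$. The choice $\phi(\lambda)=\lambda/(1+\lambda m)$ shows that \eqref{eq} and \eqref{eq-density} are the same equation for $m\in\C^+$.
\end{proof}

\section{Illustrative examples}\label{examples}

We revisit the two classes of processes considered in \cite{PS}, still assuming \eqref{npy} and \eqref{Z}. Let $P$ and $Q$ be real polynomials with $P(0)=Q(0)=1$, where $P$ has no zero in the closed unit disk.

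\subsection{Autoregressive moving average processes}
The ARMA process with autoregressive polynomial $P$ and moving average polynomial $Q$ has the bounded spectral density $f(\omega)=|Q(\ee^{\ii\omega})/P(\ee^{\ii\omega})|^2$. Theorem \ref{bounded} applies, and \eqref{eq} can be evaluated without finding the level sets of $f$. For example, if $X_t=\varphi X_{t-1}+Z_t$ with $|\varphi|<1$, then
\[
\frac1m=-z+y\av{\frac1{m+1+\varphi^2-2\varphi\cos\omega}}=-z+\frac y{\sqrt{(m+1+\varphi^2)^2-4\varphi^2}},
\]
where the square root is taken in $\C^+$. Up to normalization, this is the equation found in \cite{BZ,Yao}. The limit is supported in $[0,(1+\sqrt y)^2/(1-|\varphi|)^2]$, and $\varphi=0$ gives the Marchenko--Pastur equation.

\subsection{Fractionally integrated ARMA processes}
Fractional integration of order $d\in(-1/2,1/2)$ multiplies the spectral density above by $|1-\ee^{\ii\omega}|^{-2d}$. Suppose that $Q(1)\neq0$. For $d<0$ the resulting density is bounded, but it behaves like a multiple of $\omega^{2|d|}$ near zero and is not differentiable there. It thus falls outside the hypotheses of Theorem \ref{main}, but is covered by Theorem \ref{bounded}. For $d>0$ the density is unbounded, and neither theorem applies. That case is treated, for i.i.d.\ innovations, in \cite{MePe}.

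\end{document}
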